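\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}

\begin{document}

\title{A Short Proof of the Welfare and Representation Guarantees in Participatory Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Welfare and Representation Guarantees}
\institute{}
\maketitle

\begin{abstract}
In approval-based participatory budgeting (PB), an outcome can be scored by its total number of approvals (social welfare) or by the number of voters who approve some part of it (representation). Fairstein, Meir, Vilenchik and Gal bounded the worst-case guarantees of common rules for both scores. We replace their eight propositions on Approval Voting, Chamberlin--Courant and Proportional Approval Voting by one short argument, which gives exact values.

Fix the budget $L$ and the lowest project cost $\cmin\le L$, leave the electorate and the other costs free, and put $k=\lfloor L/\cmin\rfloor$. A voter-by-voter comparison shows that a Thiele rule with a nondecreasing concave score $w$, where $w(0)=0$ and $w(1)=1$, has guarantees of at least $w(k)/k$ and $1/w(k)$. A two-party election shows that the two guarantees of any rule have product at most $1/k$. So both bounds are equalities. We also prove their bounds for sequential PAV and for proportional rules, stating the assumptions and parameter ranges that these need.
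\end{abstract}

\section{Introduction}

In participatory budgeting (PB), residents mark the projects they approve, and a voting rule picks a set of projects that the city can afford. A voter's utility is taken here to be the number of funded projects she approves. The city may aim at \emph{social welfare}, the sum of the utilities, or at \emph{representation}, the number of voters with positive utility. The \emph{guarantee} of a rule for either aim is the fraction of the optimum that it secures in the worst case.

\paragraph{Running example}
A town has \$300. Eleven residents want a pool that costs \$300, and six others want three gardens that cost \$100 each. The pool has welfare 11 and represents 11 people. The gardens have welfare 18 and represent 6. So the town must accept either $11/18$ of the best welfare or at most $6/11$ of the best representation. The product of these fractions is $1/3$: the group sizes cancel, and only the number of gardens remains.

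\medskip
Fairstein et al.~\cite{FMVG} analyzed this trade-off for Approval Voting (AV), Chamberlin--Courant (CC), Proportional Approval Voting (PAV), sequential PAV (sPAV), and rules satisfying Extended Justified Representation (EJR). Their main result is the list of PB guarantees in their Tables~3 and~4. Its central entries concern PAV: with budget $L$ and lowest cost $1$, the guarantee is $\Theta(\log L/L)$ for welfare and $\Theta(1/\log L)$ for representation.

Their treatment of AV, CC and PAV takes eight propositions and four separate constructions. The welfare bound for PAV also needs a lemma, which is proved by passing to a product of utilities, relaxing to a continuous optimization problem, and differentiating.

\subsection{Our Contribution}

We prove all the guarantees of AV, CC and PAV at once (Proposition~\ref{prop:main}). Fix only the budget $L$ and the lowest cost $\cmin\le L$, and let $k=\lfloor L/\cmin\rfloor$. There are two steps.
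\begin{enumerate}
\item We compare the scores for each voter before summing. The optimization problem is then replaced by the fact that running averages of a nonincreasing sequence do not increase.
\item For each of the rules, the two lower bounds multiply to $1/k$. The running example, with arbitrary group sizes, shows that no rule has a larger product. Every upper bound follows, and we never have to compute what a rule selects.
\end{enumerate}
The conclusion is stronger than the original one. The guarantees of PAV are exactly $H(k)/k$ and $1/H(k)$, where $H(k)$ is the $k$th harmonic number. The representation guarantee of AV is exactly $1/k$, which removes the highest project cost from the lower bound of~\cite{FMVG}.

The entries for sPAV and EJR rules already had short proofs, and we claim no real simplification there. We prove them in Propositions~\ref{prop:seq} and~\ref{prop:ejr} so that the whole list is covered. The EJR lower bounds assume an exhaustive outcome and an approver for every project, as the original proofs do. A few inequalities in~\cite{FMVG} are printed with parameter ranges in which they can fail; in particular, the upper bounds in terms of the number of voters need a large enough budget. Appendix~\ref{app} compares the statements and gives a counterexample wherever we restrict one.

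\section{Related Work}

Lackner and Skowron~\cite{LS} introduced the two guarantees for multi-winner voting, where all costs are equal. For committees of size $k$ they obtained $1/k$ for the representation of AV and for the welfare of CC. For PAV they obtained $\Theta(1/\sqrt k)$ for welfare and about $1/2$ for representation. In the same setting, Elkind et al.~\cite{EFI} and Brill and Peters~\cite{BP} study both objectives under proportionality constraints. Dong et al.~\cite{DBW} prove trade-offs between other pairs of objectives from instances with one component per objective, a pattern that our Lemma~\ref{lem:product} shares.

For PB, Baychkov, Brill and Peters~\cite{BBP} give welfare guarantees for the Method of Equal Shares in terms of the lowest and highest cost. Their Proposition~1 improves the welfare upper bound of~\cite{FMVG} for EJR rules with $N$ voters from $O(1/\sqrt N)$ to $1/(N-1)$. Our Proposition~\ref{prop:ejr}(b) uses their instance.

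The closest work is~\cite{FMVG} itself, and we keep two of its ideas. One is to compare a winning bundle with an optimal one through the rule's own score (their Propositions~1, 9 and~12). The other is to set a project that takes the whole budget against many cheap ones (their Propositions~2, 11 and~13), a device also familiar from knapsack problems. The fact about running averages is standard. We have not seen the product inequality, or its use to obtain the exact guarantees, in earlier work.

\section{Preliminaries}

We use the model of~\cite{FMVG}. An instance $E$ has $N$ voters, a finite set $P$ of projects with positive costs, an approval set $A(i)\subseteq P$ for each voter $i$, and a budget $L$. A bundle $B\subseteq P$ is \emph{feasible} if its total cost $cost(B)$ is at most $L$. A \emph{voting rule} $R$ returns a nonempty set $R(E)$ of feasible bundles, called \emph{winning}. The two scores are
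\[
SW(B)=\sum_i |A(i)\cap B|,\qquad RP(B)=|\{i: A(i)\cap B\neq\emptyset\}|.
\]
To avoid the ratio $0/0$, we assume that some project of cost at most $L$ has an approver. Write $\cmin$ and $\cmax$ for the lowest and highest cost, and put
\[
\ell=L/\cmin,\qquad k=\lfloor \ell\rfloor\ge 1.
\]
A feasible bundle has at most $k$ projects. In our constructions, a \emph{cheap} project costs $\cmin$, and $g$ denotes a further project of cost $L$. The only feasible bundle containing $g$ is $\{g\}$. Logarithms are natural.

\subsection{Popular PB Voting Rules}

Given weights $1=w_1\ge w_2\ge\dots\ge0$, let $w(t)=w_1+\dots+w_t$, with $w(0)=0$, and
\[
SC(B)=\sum_i w\bigl(|A(i)\cap B|\bigr).
\]
A \emph{$w$-Thiele rule} is any rule whose winning bundles all maximize $SC$ among feasible bundles. Ties may be kept or broken in any way. The cases of interest are:
\begin{itemize}
\item \textbf{AV}, with $w(t)=t$;
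\item \textbf{CC}, with $w(t)=\min(t,1)$;
\item \textbf{PAV}, with $w(t)=H(t)=1+\frac12+\dots+\frac1t$.
\end{itemize}
\textbf{sPAV} builds its bundle one project at a time. While some project still fits, it adds one that fits and raises the PAV score the most. Every bundle obtainable in this way is winning.

\subsection{Proportional Voting Rules}

\begin{definition}[EJR~\cite{PPS}]
A nonempty group $S$ of voters is \emph{$T$-cohesive}, for $T\subseteq P$, if each member approves all of $T$ and $cost(T)\le |S|L/N$. A bundle $B$ satisfies EJR if, for every $T$, every $T$-cohesive group has a member $i$ with $|A(i)\cap B|\ge|T|$. A rule satisfies EJR if all its winning bundles do.
\end{definition}

A feasible bundle is \emph{exhaustive} if no further project fits into the budget.

\subsection{Worst-Case Guarantees}

For $X\in\{SW,RP\}$, the \emph{ratio} of a bundle $W$ is $X(W)/\max_B X(B)$, where $B$ ranges over feasible bundles. The \emph{guarantee} $K^R_X(\cdot)$ is the infimum of this ratio over the winning bundles of all instances with the listed parameters. Unlisted parameters are free. For example, $K^R_X(L,\cmin)$ restricts neither $N$ nor $\cmax$. A lower bound on it holds in each instance, and so remains valid when more parameters are fixed.

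\section{Worst-case Guarantees of PB Voting Rules}\label{sec:guar}

Tables~\ref{tab:sw} and~\ref{tab:rp} place our results next to those of~\cite{FMVG}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|cc|c|}
\hline
Rule & Lower~\cite{FMVG} & Upper~\cite{FMVG} & This paper\\
\hline
AV & $1$ & $1$ & $1$\\
CC & $\Omega(1/\ell)$ & $O(1/\ell)$ & $1/k$\\
PAV & $\Omega(\log\ell/\ell)$ & $O(\log\ell/\ell)$ & $H(k)/k$\\
sPAV & $\Omega(\frac{1}{N\ell})$ & $O(1/N)$ & $1/k$\\
\hline
EJR rules & $\Omega(\frac{\cmin}{N\cmax})$ & $O(1/\sqrt N)$ & between $\frac{\lfloor L/\cmax\rfloor}{Nk}$ and $\frac1{N-1}$\\
\hline
\end{tabular}
\caption{Welfare guarantees. The EJR lower bound assumes exhaustive outcomes and an approver for each project. The EJR upper bound assumes $2\le N\le\ell$.}\label{tab:sw}
\end{table}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
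\begin{tabular}{|c|cc|c|}
\hline
Rule & Lower~\cite{FMVG} & Upper~\cite{FMVG} & This paper\\
\hline
AV & $\Omega(\frac{\cmin}{\ell\cmax})$ & $O(1/\ell)$ & $1/k$\\
CC & $1$ & $1$ & $1$\\
PAV & $\Omega(1/\log\ell)$ & $O(1/\log\ell)$ & $1/H(k)$\\
sPAV & $\Omega(1/N)$ & $O(1/N)$ & $1/N$\\
\hline
EJR rules & $\Omega(1/N)$ & $O(1/N)$ & between $\frac1N$ and $\frac1{N-1}$\\
\hline
\end{tabular}
\caption{Representation guarantees. For sPAV only $N$ is fixed. The EJR row has the same assumptions as in Table~\ref{tab:sw}.}\label{tab:rp}
\end{table}

\subsection{Common Voting Rules}

\begin{proposition}\label{prop:main}
For every $w$-Thiele rule $R$ and all $L\ge\cmin>0$,
\[
K^R_{SW}(L,\cmin)=\frac{w(k)}{k},\qquad K^R_{RP}(L,\cmin)=\frac1{w(k)}.
\]
\end{proposition}

Both upper bounds come from one lemma, which we prove after the proposition.

\begin{lemma}\label{lem:product}
Every voting rule $R$ satisfies $K^R_{SW}(L,\cmin)\cdot K^R_{RP}(L,\cmin)\le 1/k$.
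\end{lemma}

In the two proofs we abbreviate these guarantees to $K_{SW}$ and $K_{RP}$.

\begin{proof}[of Proposition~\ref{prop:main}]
As $t$ grows, the average $w(t)/t$ of the first $t$ weights does not increase, and their sum $w(t)$ does not decrease. So for $1\le t\le k$,
\[
\frac{w(k)}{k}\,t\le w(t)\le t\qquad\text{and}\qquad 1\le w(t)\le w(k).
\]
Let $W$ be a winning bundle and $B$ any feasible bundle. For each of them, sum these inequalities over the voters it represents, with $t$ the voter's utility. Since $SC(W)\ge SC(B)$, we get
\begin{align*}
SW(W)&\ge SC(W)\ge SC(B)\ge \frac{w(k)}{k}\,SW(B),\\
w(k)\,RP(W)&\ge SC(W)\ge SC(B)\ge RP(B).
\end{align*}
Thus $K_{SW}\ge w(k)/k$ and $K_{RP}\ge 1/w(k)$. These two bounds multiply to $1/k$, so by Lemma~\ref{lem:product} neither is strict. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:product}]
If the product exceeds $1/k$, there are positive integers $a,b$ with
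\[
\frac1{K_{RP}}<\frac ab<k\,K_{SW}.
\]
Take $g$ and $k$ cheap projects. Let $a$ voters approve just $g$, and let $b$ other voters approve just the $k$ cheap projects. The bundle $\{g\}$ has welfare ratio at most $a/(kb)<K_{SW}$. Every other feasible bundle omits $g$, so its representation ratio is at most $b/a<K_{RP}$. Hence no bundle can be winning, a contradiction. \qed
\end{proof}

Substituting $w(k)=k$, $1$ and $H(k)$ gives the rows of AV, CC and PAV in both tables. To recover the logarithmic form for PAV, use $k\le\ell<k+1$ and $\log(k+1)\le H(k)\le 1+\log k\le k$:
\begin{equation}\label{eq:sw}
\frac{\log\ell}{\ell}\le\frac{H(k)}{k}\le\frac{H(k)+1}{k+1}\le\frac{\log\ell+2}{\ell},
\end{equation}
\begin{equation}\label{eq:rp}
\frac1{1+\log\ell}\le\frac1{H(k)}\le\frac1{\log\ell}\qquad(\ell>1).
\end{equation}
In the running example, the pool and the gardens tie with PAV score 11. Their ratios $11/18=H(3)/3$ and $6/11=1/H(3)$ are the two worst cases for $k=3$.

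\begin{proposition}\label{prop:seq}
For all $N\ge1$ and $L\ge\cmin>0$,
\[
K^{\mathrm{sPAV}}_{SW}(N,L,\cmin)=\frac1k,\qquad K^{\mathrm{sPAV}}_{RP}(N)=\frac1N.
\]
\end{proposition}

\begin{proof}
The first project chosen has the largest number $d\ge1$ of approvers among projects of cost at most $L$. So a winning bundle has $SW\ge d$ and $RP\ge1$, while every feasible bundle has $SW\le kd$ and $RP\le N$.

Conversely, $\{g\}$ is winning whenever no project has more approvers than $g$. If everyone approves $g$ and the same $k$ cheap projects, its welfare ratio is $1/k$. For representation, take $\ell\ge N$, let each voter approve a cheap project of her own, and let one voter also approve $g$. Then $\{g\}$ has ratio $1/N$. \qed
\end{proof}

\noindent\emph{Remark.} If two voters approve $g$ in the last instance, there is no tie and both ratios are $2/N$. So for $2\le N\le\ell$ the upper bound $2/N$ holds under any tie-breaking.

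\subsection{EJR Voting Rule Guarantees}

Part~(a) below is the counting argument of~\cite{FMVG}, and it does not use EJR. Part~(b) is the instance of~\cite{BBP}, with a group in place of a single voter.

\begin{proposition}\label{prop:ejr}
\begin{enumerate}
\item[(a)] If each project has an approver, every exhaustive bundle has welfare ratio at least $\lfloor L/\cmax\rfloor/(Nk)$ and representation ratio at least $1/N$.
\item[(b)] Let $R$ satisfy EJR, and suppose that $b=\lceil N/\ell\rceil<N$. Then $K^R_{SW}(N,L,\cmin)$ and $K^R_{RP}(N,L,\cmin)$ are at most $b/(N-b)$. In particular, they are at most $1/(N-1)$ when $2\le N\le\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $W$ be exhaustive. It is nonempty because $\cmin\le L$. If $W=P$, both ratios are $1$. Otherwise some project does not fit, so $(|W|+1)\cmax>L$. Hence $SW(W)\ge|W|\ge\lfloor L/\cmax\rfloor$ and $RP(W)\ge1$. The optima are at most $Nk$ and $N$.

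(b) Take two projects, $g$ and a cheap project $p$. Let $b$ voters approve just $p$, and the other $N-b$ just $g$. The first group is $\{p\}$-cohesive, since $bL/N\ge\cmin$. So the winning bundle is $\{p\}$. Both its scores are $b$, and both scores of $\{g\}$ are $N-b$. \qed
\end{proof}

Two further conclusions follow when only $L$ and $\cmin$ are fixed.
\begin{itemize}
\item Every Thiele rule has a Pareto optimal pair of guarantees. By Lemma~\ref{lem:product}, a rule that improves on PAV in one guarantee must lose in the other.
\item For $\alpha,\beta\in(0,1]$, some rule has $K_{SW}\ge\alpha$ and $K_{RP}\ge\beta$ if and only if $\alpha\beta\le1/k$. Necessity is Lemma~\ref{lem:product}. For sufficiency, apply Proposition~\ref{prop:main} to $w(t)=\min(t,s)$ with $s=\max(1,k\alpha)$.
\end{itemize}

\section{Conclusions and Future Work}

Given only the budget and the lowest cost, the guarantees of AV, CC and PAV lie on the curve $K_{SW}K_{RP}=1/k$, and the single number $w(k)$ locates each rule on it. The upper bounds use a project that costs the whole budget. With equal costs PAV does much better~\cite{LS}, so it is natural to ask for its guarantees when $\cmax$ is also prescribed. We have not determined these, nor closed the gap between the two welfare bounds for EJR rules.

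\appendix
\section{Comparison of Section~\ref{sec:guar} with the Original Statements}\label{app}

Here F$j$ stands for Proposition~$j$ of~\cite{FMVG}. None of the proofs above depends on this appendix.

\paragraph{PAV, welfare (F1, F11).}
These are the two outer bounds in~\eqref{eq:sw}, valid for all $\ell\ge1$.

\paragraph{PAV, representation (F12, F13).}
By~\eqref{eq:rp}, the lower bound $1/(2\log\ell)$ of F12 holds for $\ell\ge e$. Some restriction is needed: at $\ell=2$ the guarantee is $2/3<1/(2\log2)$.

With $\cmin=1$, \eqref{eq:rp} also gives the upper bound $1/(\lfloor\log L\rfloor-1)$ of F13 whenever its denominator is positive. If one also wants exactly $N=\lfloor\log L\rfloor-1$ voters, let all approve $g$ and let one also approve $k$ cheap projects, as in~\cite{FMVG}. Since $H(k)>N$, PAV represents only that voter.

\paragraph{AV and CC (F7--F10).}
The representation guarantee of AV and the welfare guarantee of CC both equal $1/k$, and
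\[
\frac{\cmin^2}{L\cmax}\le\frac1\ell\le\frac1k\le\frac2\ell\le\frac4\ell .
\]
This gives F7, F9 and F10. F8 is printed with the upper bound $1/\ell$, which is therefore true exactly when $\ell$ is an integer. The bound $2/\ell$ at the end of its proof holds for all $\ell\ge1$.

\paragraph{sPAV (F2).}
Proposition~\ref{prop:seq} gives both representation bounds and the welfare lower bound $1/(N\ell)$. It also shows that the welfare upper bound $2/N$, printed for all parameters, is true exactly when $N\le2k$.

\paragraph{EJR, lower bounds (F3, F5, F6, F14).}
These follow from Proposition~\ref{prop:ejr}(a), since $k\le\ell$. For unit costs the welfare bound becomes $1/N$, and for $\cmax\le L$ it is at least $\cmin/(2N\cmax)$.

The proof of F3 assumes exhaustiveness openly and an approver for each project tacitly. Neither can be dropped. Let two voters each approve a different project of cost $L$. The empty bundle satisfies EJR and scores $0$. If we add an unapproved project of cost $L$, that project alone is an exhaustive EJR bundle that scores $0$.

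\paragraph{EJR, upper bounds (F14, F15).}
The constructions in~\cite{FMVG} have $\ell=2N$ and $\ell=N$, respectively. Proposition~\ref{prop:ejr}(b) covers all $\ell\ge N\ge2$. It gives the bound $1/(N-1)$ of F14, and it gives F15 because $1/(N-1)\le 2/N\le4/\sqrt N-1/N$.

The printed ranges also allow $\ell=1$ with $N$ arbitrarily large, and there both bounds fail. When $\ell=1$, a group is cohesive for a nonempty $T$ only if it contains all voters and $T$ is a single affordable project. Funding a most approved affordable project then satisfies EJR and maximizes both scores. EJR bundles exist in every instance~\cite{PPS}, so this choice extends to an EJR rule whose guarantees at $\ell=1$ equal $1$. The same rule refutes F4, a multi-winner upper bound of $1/(N-L)$ that does not enter the tables of~\cite{FMVG}. The remaining multi-winner entries of those tables are quoted there from~\cite{LS}.

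\end{document}
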